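# A Best-of-Both-Worlds Index Policy for Semi-Bandit Problems on Unknown Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic matroid semi-bandits, a learner can score each base-arm from its own history and leave the constraint to the greedy method. Best-of-Both-Worlds (BOBW) algorithms need much more access to the matroid, because they compute their selection probabilities or estimate them by resampling. We show that this access is unnecessary. We give a version of Follow-the-Perturbed-Leader (FTPL) in which each base-arm reuses its last observed loss, discounted at a rate set by its own perturbation. The learner only submits a ranking and never queries the matroid. On every matroid of rank $m$ with $d$ base-arms, this one policy has $O(\sqrt{mdT})$ adversarial regret and stochastic regret with leading term $O(\sum_i \log T/\Delta_i)$. To our knowledge, it is the first index policy with a BOBW guarantee, even for multi-armed bandits.

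## 1 Introduction

In the matroid semi-bandit problem (Kveton et al., 2014), a learner repeatedly plays a basis of a rank-$m$ matroid on $d$ base-arms and observes the losses of the base-arms it played. The multi-armed bandit (MAB) problem is the case $m=1$. Other cases include slates, category quotas, spanning trees and assignable sets of tasks.

For stochastic losses, the standard algorithms are *index policies* (Kveton et al., 2014; Talebi & Proutiere, 2016; Wang & Chen, 2018). The score of a base-arm depends only on the round number, its own observations and its own random numbers. Such a policy needs no model of the constraint. It can, for example, submit a priority list to a scheduler that accepts tasks while they remain feasible.

For adversarial losses, the minimax regret is $\Theta(\sqrt{mdT})$ when $d\ge 2m$ and $T$ is large (Audibert et al., 2014). BOBW algorithms (Bubeck & Slivkins, 2012) attain this rate and also have logarithmic regret on stochastic losses. Follow-the-Regularized-Leader (FTRL) does so by optimizing over the base polytope (Zimmert et al., 2019).

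Chen & Honda (2026) recently proved a BOBW guarantee for FTPL on all matroids. Their action is chosen by one greedy pass, but their loss estimates come from geometric resampling, which runs the greedy method on many rankings that are never played. The score of each base-arm therefore depends on the matroid and on all the other scores. This leaves open whether a BOBW learner needs any information about its selection probabilities, or about the matroid at all.

**Contribution of the Paper.** We show that it needs neither. Our policy stores three numbers per base-arm, and its update rule does not involve $m$, $d$, $T$ or the matroid.

| | Chen & Honda (2026) | This paper |
|---|---|---|
| Access to the matroid | independence oracle | outcome of the ranking played |
| Extra greedy passes per round | at most $d$ in expectation | none |
| Adversarial regret | $O(\sqrt{mdT})$ | $O(\sqrt{mdT})$ |
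| Stochastic regret, leading term | $O(\sum_i \log T/\Delta_i)$ | $O(\sum_i \log T/\Delta_i)$ |
| Stochastic regret, additive term | $O(m^3d/\Delta_{\min})$ | $O(\sum_i \log^3(em)/\Delta_i+m\log^{3/2}(em))$ |

The stochastic bound tolerates corruption. The adversarial bound survives hidden random reductions of capacity, under which resampling is unavailable even if the underlying matroid is known.

There are two main ideas. The first is a loss estimator with values in $[0,1]$. The perturbation with which a base-arm wins yields an unbiased estimate of a lower bound on all its future selection probabilities. Discounting the remembered loss accordingly controls the bias without computing any probability.

The second is an inequality that bounds the total stability of the suboptimal base-arms by the sum of the square roots of their selection probabilities. It holds in every state, so we do not need the division into good and bad events used in earlier BOBW analyses of FTPL.

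### 1.1 Related Work

**Follow-the-Perturbed-Leader.** We use the be-the-leader argument of Kalai & Vempala (2005). BOBW guarantees for FTPL were proved for MAB by Honda et al. (2023) and Lee et al. (2024), and for $m$-sets by Chen et al. (2026). These works use geometric resampling (Neu & Bartók, 2016) or its faster conditional form (Chen et al., 2025).

The closest work is Chen & Honda (2026). Our quantity $h_i$ is their ratio $J_i/I_i$. Our Lemma 4.5 builds on two of their devices: taking the union of independent random sets, and counting greedy selections in the unperturbed order.

**Loss estimation.** Reusing the last observed loss is the idea behind the estimator of Neu & Valko (2014) for components with fixed availability probabilities. Here the observation probabilities are controlled by the learner and change in response to the estimates. Wei & Luo (2018) use the last observation as a prediction inside an importance-weighted estimator. Deliberate downward bias is familiar from implicit exploration (Kocák et al., 2014). Zimmert & Marinov (2024) avoid importance weighting in MAB while maintaining an explicit probability vector.

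**Matroid semi-bandits.** Ito (2021) and Tsuchiya et al. (2023) give refined BOBW bounds for FTRL. For stochastic losses, Tzeng et al. (2024) reduce the running time, and arXiv:2612.34328 reduces the number of structural queries.

## 2 Preliminaries

We describe the protocol and then the policy. Logarithms are natural, and $O(\cdot)$ hides only absolute constants, which we have not optimized.

### 2.1 Matroids & Matroid Semi-Bandits

**Matroids.** Let $\mathcal M$ be a matroid on $[d]$ of rank $m$, where $1\le m<d$, and let $\mathcal A\subset\{0,1\}^d$ be its family of bases. Loops are never selected, so we discard them. The span $\operatorname{sp}(S)$ consists of the elements whose addition to $S$ does not increase its rank.

Given an ordered set, the *greedy method* selects each element that is not in the span of its predecessors. Its selections from any prefix form a maximal independent subset of that prefix. All such subsets have the same size (Oxley, 2011).

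**Matroid Semi-Bandits.** In round $t$:

1. The environment chooses $\ell_t\in[0,1]^d$, possibly depending on the entire past.
2. The learner submits a ranking of $[d]$.
3. The greedy method turns the ranking into $a_t\in\mathcal A$. The learner observes $a_t$ and the losses $\ell_{t,i}$ with $a_{t,i}=1$.

The learner has no other access to $\mathcal M$. A learner with an independence oracle can perform step 3 itself, so our results also hold in the usual protocol. The pseudo-regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\langle \ell_t,a_t-a^*\rangle,$$
where $a^*\in\mathcal A$ minimizes the expected total loss. Its support is $A^*$.

In the *stochastic setting*, the loss vectors are i.i.d. with mean $\mu$, and we assume that $a^*$ is unique. For $i\notin A^*$, put $\Delta_i=\min_{a\in\mathcal A:a_i=1}\langle\mu,a-a^*\rangle$. More generally, following Zimmert & Seldin (2021), an environment is *$(\Delta,C)$-self-bounding* if
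$$\mathcal R(T)\ge \mathbb E\sum_{t=1}^T\sum_{i\notin A^*}\Delta_i a_{t,i}-C, \tag{1}$$
where $\Delta_i\in(0,1]$ and $C\ge0$. The stochastic setting satisfies (1) with $C=0$ (Appendix D.2). Positive $C$ allows for corrupted losses.

### 2.2 Follow-the-Perturbed-Leader

We use the Fréchet distribution with shape $2$:
$$F(x)=e^{-1/x^2},\qquad f(x)=2x^{-3}F(x)\qquad(x>0),$$
with $F=f=0$ on $[-\infty,0]$ and $F(+\infty)=1$. Write $\bar F=1-F$. The mean is $\sqrt\pi$. Also $f\le1$, and $\bar F(x)\le x^{-2}$ for $x>0$.

Given cumulative estimates $\hat L_t$, set
$$\eta_t=1/\sqrt t,\qquad \lambda_t=\eta_t\hat L_t .$$
FTPL draws $r_t$ with independent coordinates from $F$ and ranks the base-arms by decreasing $r_{t,i}-\lambda_{t,i}$.

### 2.3 Fading Memory

Each base-arm keeps a cumulative estimate $\hat L_{t,i}$, a remembered loss $z_{t,i}$ and a discount factor $\rho_{t,i}$.

> **Algorithm 1: FTPL with fading memory, as run by base-arm $i$**
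>
> Set $\hat L_{0,i}=z_{1,i}=\rho_{0,i}=0$. For $t=1,2,\dots$:
>
> 1. Set $\hat L_{t,i}=\hat L_{t-1,i}+z_{t,i}$.
> 2. Draw $r_{t,i}\sim F$ and report the index $r_{t,i}-\eta_t\hat L_{t,i}$.
> 3. If selected, set $\rho_{t,i}=\exp(-9\eta_t/r_{t,i})$ and $z_{t+1,i}=\rho_{t,i}\ell_{t,i}$.
> 4. Otherwise, set $\rho_{t,i}=\rho_{t-1,i}$ and $z_{t+1,i}=\rho_{t,i}z_{t,i}$.

An observed loss is charged repeatedly until the next observation, so the waiting time plays the role of an importance weight. A base-arm that needed a large perturbation to win forgets slowly.

Each round takes $O(d)$ arithmetic operations and one sort. If the learner runs the greedy method itself, it makes at most $d$ independence tests.

## 3 Main Results

We begin with the adversarial guarantee, which is proved in Appendix C.3.

**Theorem 3.1.** *For every matroid, every environment and every $T$, Algorithm 1 satisfies*
$$\mathcal R(T)=O\big(\sqrt{mdT}\big).$$

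The same policy has logarithmic regret on stochastic losses.

**Theorem 3.2.** *In a $(\Delta,C)$-self-bounding environment, let*
$$\Gamma=\sum_{i\notin A^*}\frac{\log(eT)+\log^3(em)}{\Delta_i}.$$
*Then Algorithm 1 satisfies*
$$\mathcal R(T)=O\Big(\Gamma+\sqrt{C\Gamma}+m\log^{3/2}(em)\Big).$$
*In particular, this holds with $C=0$ in the stochastic setting.*

For stochastic MAB, the whole bound reduces to $O(\sum_{i\notin A^*}\log(eT)/\Delta_i)$. The leading terms of both theorems match lower bounds on partition matroids that hold even when the matroid is known (Audibert et al., 2014; Kveton et al., 2014). Theorem 3.2 is proved in Appendix D.

The constraint may also fluctuate without being observed. A matroid $\mathcal M'$ on $[d]$ is a *quotient* of $\mathcal M$ if $\operatorname{sp}_{\mathcal M}(S)\subset\operatorname{sp}_{\mathcal M'}(S)$ for every $S$. Quotients arise when the greedy method stops after a given number of selections, or when some elements are already occupied by another user.

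**Theorem 3.3.** *Suppose that round $t$ uses a hidden quotient $\mathcal M_t$ of $\mathcal M$, drawn from a fixed unknown distribution independently of the past, of $\ell_t$ and of $r_t$. For a fixed ranking $\sigma$, let $a_t^\sigma$ be its greedy output in $\mathcal M_t$. Then, for every $\sigma$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\langle\ell_t,a_t-a_t^\sigma\rangle=O\big(\sqrt{mdT}\big).$$

The proof is in Appendix C.4.

## 4 Regret Analysis

Fix $\lambda\in\mathbb R^d$, draw $r$, and let $a$ be the greedy output for the indices $r-\lambda$. Define
$$Y_i(\lambda)=\lambda_i+\max_{S\subset[d]\setminus\{i\}:\ i\in\operatorname{sp}(S)}\ \min_{j\in S}\,(r_j-\lambda_j), \tag{2}$$
with $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$. This threshold is independent of $r_i$. Almost surely, $a_i=1$ exactly when $r_i>Y_i(\lambda)$. Put
$$\phi_i(\lambda)=\mathbb E[a_i],\qquad h_i(\lambda)=\mathbb E[1/r_i\mid a_i=1],\qquad \delta_i(\epsilon;\lambda)=\mathbb E\big[F(Y_i(\lambda)+\epsilon)-F(Y_i(\lambda))\big],$$
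and
$$V(\lambda)=\sum_{i\notin A^*}\sqrt{\phi_i(\lambda)},\qquad W(\lambda)=\sum_{i\notin A^*}\phi_i(\lambda)=\sum_{j\in A^*}(1-\phi_j(\lambda)).$$
Since $\sum_i\phi_i=m$, we have
$$\max\{W,\sqrt W\}\le V\le\sum_{i=1}^d\sqrt{\phi_i}\le\sqrt{md}. \tag{3}$$

Let $\mathcal H_t$ contain everything that precedes the draw of $r_t$, including $\ell_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Both $z_t$ and $\lambda_t$ are $\mathcal H_t$-measurable. The selection probabilities are $w_t=\mathbb E_t[a_t]=\phi(\lambda_t)$.

### 4.1 Regret Decomposition

Underestimating a loss matters when a suboptimal base-arm is selected. Overestimating it matters when an optimal base-arm is left out. We measure these errors by
$$\mathrm{Under}_i=\mathbb E\sum_{t=1}^T a_{t,i}(\ell_{t,i}-z_{t,i}),\qquad \mathrm{Over}_i=\mathbb E\sum_{t=1}^T(1-a_{t,i})(z_{t,i}-\ell_{t,i}).$$

**Lemma 4.1 (regret decomposition).**
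$$\mathcal R(T)\le\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)\,\mathbb E\langle r_t,a_t-a^*\rangle+\sum_{i\notin A^*}\mathrm{Under}_i+\sum_{j\in A^*}\mathrm{Over}_j .$$

The first sum is the penalty term. The other two take the place of the usual stability term.

**Lemma 4.2 (penalty term).** *For every $\lambda$ and $i$, we have $\mathbb E[r_ia_i]\le2\sqrt{\phi_i(\lambda)}$. Consequently, $\mathbb E\langle r,a-a^*\rangle\le2V(\lambda)$.*

Both lemmas are proved in Appendix B.

### 4.2 Stability of Base-Arm Selection Probability

The estimates are bounded, so the thresholds (2) move slowly along every trajectory. The discount factor is chosen to give the following consequence, proved in Appendix A.

**Lemma 4.3.** *Fix $t$ and $i$, and let $p_s=\mathbb E_t[a_{t,i}\rho_{t,i}^s]$. Almost surely,*
$$\min\{w_{t+s,i},\,w_{t+s+1,i}\}\ge p_s\quad\text{for all }s\ge1,$$
*and $w_{t+1,i}\ge w_{t,i}-\delta_i(\tfrac32\eta_t;\lambda_t)$.*

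Thus $p_s$ has two roles. It is the expected discounted weight of the observation from round $t$ at age $s$. It is also a lower bound on the probability of replacing that observation at age $s$. This makes the total weight telescope.

**Lemma 4.4.** *For every base-arm $i$,*
$$\mathrm{Under}_i\le1+18\sum_{t=1}^T\eta_t\,\mathbb E\,h_i(\lambda_t),\qquad \mathrm{Over}_i\le\sum_{t=1}^T\mathbb E\,\delta_i(\tfrac32\eta_t;\lambda_t).$$

The next lemma bounds the sum of the $h_i$ by the same quantity that controls the penalty.

**Lemma 4.5.** *For every matroid, every basis $A^*$ and every $\lambda\in\mathbb R^d$,*
$$\sum_{i\notin A^*}h_i(\lambda)\le52\sum_{i\notin A^*}\sqrt{\phi_i(\lambda)}.$$

These two lemmas are proved in Appendix C. Together with Lemmas 4.1 and 4.2, they give
$$\mathcal R(T)\le(d-m)+O(1)\sum_{t=1}^T\eta_t\,\mathbb E\,V(\lambda_t)+\sum_{t=1}^T\sum_{j\in A^*}\mathbb E\,\delta_j(\tfrac32\eta_t;\lambda_t). \tag{4}$$

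### 4.3 Outline for Stochastic Regret Bound

Since $f\le1$, we always have $\delta_j(\epsilon;\lambda)\le\epsilon$. This is enough for Theorem 3.1. For logarithmic regret, the last term of (4) must shrink as the policy concentrates on $A^*$. Let $\Lambda=\log^{3/2}(em)$.

**Lemma 4.6.** *If $0<\epsilon\le1/(4\Lambda)$, then for every $\lambda$,*
$$\sum_{j\in A^*}\delta_j(\epsilon;\lambda)=O\Big(\epsilon\big(\Lambda W(\lambda)+\sqrt{W(\lambda)}+\epsilon\big)\Big).$$

After $O(\Lambda^2)$ rounds, (4) is therefore controlled by the selection probabilities of the suboptimal base-arms alone. Cauchy–Schwarz and (1) then give
$$\mathcal R(T)\le O\Big(\Gamma+m\Lambda+\sqrt{\Gamma(\mathcal R(T)+C)}\Big),$$
and solving this inequality proves Theorem 3.2.

## 5 Conclusion

A single index policy attains BOBW guarantees on all matroids while observing only the outcome of the ranking it plays. Selection probabilities, resampling and knowledge of the constraint can all be dispensed with. Our logarithmic bound assumes a fixed matroid and a unique optimal basis. We have not established it for tied optima or for the random constraints of Theorem 3.3.

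## A Structural Properties of Base-Arm Selection

Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. For fixed $\lambda$, let $q_i(x)=\mathbb P(Y_i(\lambda)\le x)$. This function is nondecreasing, and for every nonnegative function $\psi$,
$$\mathbb E[a_i\psi(r_i)]=\int_0^\infty\psi(x)q_i(x)f(x)\,dx. \tag{5}$$

**Proof of Lemma 4.3.** Suppose that $\operatorname{osc}(\lambda'-\lambda)\le\epsilon$. Each difference $\lambda_i-\lambda_j$ changes by at most $\epsilon$, so (2) gives $Y_i(\lambda')\le Y_i(\lambda)+\epsilon$. Since $\phi_i=1-\mathbb EF(Y_i)$,
$$\phi_i(\lambda')\ge\phi_i(\lambda)-\delta_i(\epsilon;\lambda). \tag{6}$$
For $x>0$ we also have $f(x+\epsilon)/f(x)\ge(1+\epsilon/x)^{-3}\ge e^{-3\epsilon/x}$. Therefore
$$\phi_i(\lambda')\ge\mathbb P\big(r_i>Y_i(\lambda)+\epsilon\big)\ge\int_0^\infty q_i(x)f(x+\epsilon)\,dx\ge\mathbb E\big[a_ie^{-3\epsilon/r_i}\big], \tag{7}$$
where $a$ is the greedy output at $\lambda$.

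Along every trajectory, $z_t\in[0,1]^d$ and $\hat L_t\in[0,t]^d$. Since $\eta_t-\eta_{t+1}\le\eta_t/(2t)$,
$$\lambda_{t+1}-\lambda_t=\eta_{t+1}z_{t+1}-(\eta_t-\eta_{t+1})\hat L_t\in[-\eta_t/2,\ \eta_t]^d .$$
Hence $\operatorname{osc}(\lambda_{t+s}-\lambda_t)\le\frac32s\eta_t$. Taking $s=1$ and using (6) proves the last claim of the lemma.

For $s\ge1$, both $\lambda_{t+s}-\lambda_t$ and $\lambda_{t+s+1}-\lambda_t$ have oscillation at most $3s\eta_t$. With $\lambda=\lambda_t$ and $\epsilon=3s\eta_t$, the right side of (7) is $p_s$. ∎

## B Analysis of the Penalty Term

**Proof of Lemma 4.1.** With the expectation taken over a fresh perturbation $r$, define
$$\Psi_t=\mathbb E_r\max_{a\in\mathcal A}\big\langle a-a^*,\sqrt t\,r-\hat L_t\big\rangle .$$
Then $\Psi_0=0$ and $\Psi_T\ge0$. The greedy method finds a maximum-weight basis, so $a_t$ attains the maximum in $\Psi_t$ when $r=r_t$. It is also a feasible choice in $\Psi_{t-1}$. Thus
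$$\begin{aligned}\Psi_{t-1}&\ge\mathbb E_t\big\langle a_t-a^*,\sqrt{t-1}\,r_t-\hat L_{t-1}\big\rangle\\&=\Psi_t+\mathbb E_t\langle a_t-a^*,z_t\rangle-\big(\sqrt t-\sqrt{t-1}\big)\mathbb E_t\langle a_t-a^*,r_t\rangle .\end{aligned}$$
Summing over $t$ gives
$$\mathbb E\sum_{t=1}^T\langle a_t-a^*,z_t\rangle\le\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)\mathbb E\langle r_t,a_t-a^*\rangle. \tag{8}$$
The rest of the regret is $\mathbb E\sum_t\langle a_t-a^*,\ell_t-z_t\rangle$, which equals $\sum_{i\notin A^*}\mathrm{Under}_i+\sum_{j\in A^*}\mathrm{Over}_j$. ∎

**Proof of Lemma 4.2.** We have
$$\mathbb E[r_ia_i]=\int_0^\infty\mathbb P(r_i>x,\ a_i=1)\,dx\le\int_0^\infty\min\{\phi_i,x^{-2}\}\,dx=2\sqrt{\phi_i}.$$
For $j\in A^*$, the term $r_j(a_j-1)$ is nonpositive. ∎

## C Analysis of the Stability Term

### C.1 Proof of Lemma 4.4

Fix $i$ and omit it from the notation. Continue the process after round $T$ with zero losses. Let
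$$G_t=\min\{s\ge1:a_{t+s}=1\}\in\mathbb N\cup\{\infty\}.$$
If $a_t=1$, then $z_{t+s}=\ell_t\rho_t^s$ for $1\le s\le G_t$.

For fixed $t$, take $p_s$ from Lemma 4.3, with $p_0=w_t$, and put
$$\Pi_s=\prod_{v=1}^s(1-p_v),\qquad b_t=1-w_t+\delta(\tfrac32\eta_t;\lambda_t).$$
These quantities are $\mathcal H_t$-measurable. Lemma 4.3 and successive conditioning give
$$\mathbb P(G_t>s\mid\mathcal H_{t+1})\le\Pi_s\quad(s\ge0),\qquad \mathbb P(G_t>s\mid\mathcal H_{t+1})\le b_t\Pi_{s-1}\quad(s\ge1). \tag{9}$$
The first bound uses $w_{t+v}\ge p_v$. The second uses $1-w_{t+1}\le b_t$, and then $w_{t+v}\ge p_{v-1}$ for $v\ge2$. Moreover,
$$\sum_{s\ge1}p_s\Pi_{s-1}=\sum_{s\ge1}(\Pi_{s-1}-\Pi_s)\le1. \tag{10}$$

**Underestimation.** Pair each observed loss with the remembered loss at the next selection. Only the last observation up to round $T$ is unpaired. Hence, with $\rho_t^\infty=0$,
$$\sum_{t=1}^Ta_t(\ell_t-z_t)\le1+\sum_{t=1}^Ta_t\big(1-\rho_t^{G_t}\big).$$
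Write $1-\rho_t^{G_t}=\sum_{s\ge0}\rho_t^s(1-\rho_t)\mathbf 1[G_t>s]$. Since $a_t$ and $\rho_t$ are $\mathcal H_{t+1}$-measurable, (9) gives
$$\mathbb E_t\big[a_t(1-\rho_t^{G_t})\big]\le\sum_{s\ge0}\mathbb E_t\big[a_t\rho_t^s(1-\rho_t)\big]\Pi_s .$$
The functions $\rho^s$ and $1-\rho$ are monotone in opposite directions. Chebyshev's association inequality, applied conditionally on $a_t=1$, gives
$$\mathbb E_t\big[a_t\rho_t^s(1-\rho_t)\big]\le p_s\,\mathbb E_t[1-\rho_t\mid a_t=1]\le9\eta_t\,h(\lambda_t)\,p_s .$$
Finally, $\sum_{s\ge0}p_s\Pi_s\le2$ by (10). This proves the first bound.

**Overestimation.** The memory is zero until the first observation, so
$$\sum_{t=1}^T(1-a_t)z_t\le\sum_{t=1}^T\ell_ta_t\sum_{s\ge1}\rho_t^s\,\mathbf 1[G_t>s].$$
By (9) and (10), the conditional expectation $\mathbb E_t$ of the $t$-th term on the right is at most
$$\ell_tb_t\sum_{s\ge1}p_s\Pi_{s-1}\le\ell_tb_t .$$
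Subtracting $\mathbb E_t[(1-a_t)\ell_t]=(1-w_t)\ell_t$ leaves at most $\delta(\frac32\eta_t;\lambda_t)$. ∎

### C.2 Proof of Lemma 4.5

Relabel so that $\lambda_1\le\dots\le\lambda_d$. Let $A$ be the support of $a$, and let $R_s=\{j:r_j-\lambda_j>s\}$. By (2),
$$q_i(x)=\mathbb P\big(i\notin\operatorname{sp}(R_{x-\lambda_i}\setminus\{i\})\big).$$
We compare this with the probability that involves only the earlier labels. Define
$$g_i(x)=\mathbb P\big(i\notin\operatorname{sp}(R_{x-\lambda_i}\cap[i-1])\big),\qquad K_i=\int_0^\infty\bar F(x)g_i(x)\,dx .$$

**Step 1: $h_i\le4\sqrt2\,K_i$.** Fix $x>0$ and put $x'=\sqrt2\,x$. A base-arm $j\ne i$ is absent from $R_{x-\lambda_i}$ with probability $F(x-c)$, where $c=\lambda_i-\lambda_j$.

If $j<i$, then $c\ge0$ and $F(x-c)\le F(x'-c)^2$. Indeed, the left side vanishes when $x\le c$. Otherwise, use $x'-c\ge\sqrt2(x-c)$ and $F(\sqrt2y)^2=F(y)$. If $j>i$, then $F(x-c)\le F(x'-c)$.

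Memberships are independent across base-arms. We can therefore couple $R_{x-\lambda_i}\setminus\{i\}$ so that it contains the union of two independent sets, distributed as $R_{x'-\lambda_i}\setminus\{i\}$ and $R_{x'-\lambda_i}\cap[i-1]$. If it does not span $i$, then neither of the two sets does. Hence
$$q_i(x)\le q_i(x')\,g_i(x'). \tag{11}$$

Monotonicity of $q_i$ gives $\phi_i\ge q_i(x')\bar F(x')$. With $v=x^{-2}$,
$$f(x)/x=2v^2e^{-v}\le8\big(1-e^{-v/2}\big)^2=8\bar F(x')^2,$$
because $1-e^{-u}\ge ue^{-u}$. Combining these facts with (5) and (11),
$$h_i=\int_0^\infty\frac{f(x)}{x}\frac{q_i(x)}{\phi_i}\,dx\le8\int_0^\infty\bar F(\sqrt2x)\,g_i(\sqrt2x)\,dx=4\sqrt2\,K_i. \tag{12}$$

**Step 2: $\sum_iK_i\le\mathbb E\langle r,a\rangle$.** Let $B_s$ be the greedy output on $R_s$ in increasing order of labels. Then
$$\mathbb P(i\in B_s)=\bar F(s+\lambda_i)\,g_i(s+\lambda_i).$$
Both $B_s$ and $A\cap R_s$ are maximal independent subsets of $R_s$, so they have the same size.

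The set $Z_s=\{i:\lambda_i\le-s\}$ is an initial segment of the labels. It is contained in $R_s$ because the perturbations are positive. Thus $B_s\cap Z_s$ is a maximal independent subset of $Z_s$, which gives $|B_s\cap Z_s|\ge|A\cap Z_s|$. It follows that
$$|B_s\setminus Z_s|\le|(A\cap R_s)\setminus Z_s| .$$
A base-arm $i\in A$ is counted on the right exactly when $-\lambda_i<s<r_i-\lambda_i$. Integrating over $s\in\mathbb R$ and taking expectations yields
$$\sum_{i=1}^dK_i\le\mathbb E\langle r,a\rangle. \tag{13}$$

**Step 3: removing the optimal base-arms.** Let $B=\{i:i\notin\operatorname{sp}([i-1])\}$ be the unperturbed greedy basis, and put $D=|A^*\setminus B|$. For $j\in B$ we have $g_j\equiv1$, so $K_j=\sqrt\pi$. By (13) and Lemma 4.2,
$$\sum_{i\notin A^*}K_i\le\big(2V+m\sqrt\pi\big)-(m-D)\sqrt\pi=2V+\sqrt\pi\,D. \tag{14}$$

**Step 4: $D\le4W$.** Let $\theta$ be the median of $F$, and define
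$$Q=(A^*\cap B)\cup\{j\in A^*\setminus B:r_j>\theta\},\qquad B'=\{i:i\notin\operatorname{sp}(Q\cup[i-1])\}.$$
The set $B'$ is the greedy extension of the independent set $Q$ to a basis. Therefore $\mathbb E|B'|=m-\mathbb E|Q|=D/2$. Also $B'\subset B\setminus A^*$, and $B'$ depends only on $(r_j)_{j\in A^*}$. So the set $P=\{i\in B':r_i>\theta\}$ satisfies $\mathbb E|P|=D/4$.

Run the greedy method on $A^*\cup P$ alone, in the perturbed order, and fix $i\in P$. An element $j\in A^*\setminus Q$ has $r_j\le\theta<r_i$. It can thus precede $i$ only if $\lambda_j<\lambda_i$, and then $j<i$. All predecessors of $i$ consequently lie in
$$Q\cup[i-1]\cup(B'\setminus\{i\})\subset\operatorname{sp}\big((Q\cup B')\setminus\{i\}\big).$$
The inclusion holds because $Q\cup(B'\cap[i-1])$ spans $[i-1]$. The span on the right does not contain $i$, since $Q\cup B'$ is a basis.

This restricted run therefore selects all of $P$ and rejects $|P|$ elements of $A^*$. In the run on $[d]$, those elements keep all their predecessors and are rejected again. Hence $W=\mathbb E|A^*\setminus A|\ge D/4$.

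Combining this with (12), (14) and $W\le V$ gives
$$\sum_{i\notin A^*}h_i\le4\sqrt2\,\big(2+4\sqrt\pi\big)V\le52\,V.\qquad∎$$

### C.3 Proof of Theorem 3.1

Substitute $V\le\sqrt{md}$ and $\delta_j(\epsilon;\lambda)\le\epsilon$ into (4). Since $\sum_t\eta_t\le2\sqrt T$ and $m\le\sqrt{md}$,
$$\mathcal R(T)\le d+O\big(\sqrt{mdT}\big).$$
If $d\le mT$, then $d\le\sqrt{mdT}$. Otherwise, $\mathcal R(T)\le mT\le\sqrt{mdT}$ holds trivially. ∎

### C.4 Proof of Theorem 3.3

Define $Y_i$ by (2) in the random quotient, and let $\phi_i,q_i,h_i,\delta_i$ also average over the quotient. Put $y=\mathbb E[a_t^\sigma]$. Independent sets of a quotient are independent in $\mathcal M$, so $\sum_i\phi_i\le m$ and $\sum_iy_i\le m$. A base-arm that is almost surely a loop contributes no regret, and we set $h_i=0$ for it.

The proofs of Lemmas 4.3 and 4.4 use only the threshold description (2), so they remain valid. In the proof of (8), maximize over the bases of a fresh quotient, and replace $a^*$ by the output of $\sigma$ in that quotient. With the first bound of Lemma 4.2, this gives
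$$\mathbb E\sum_{t=1}^T\langle a_t-y,z_t\rangle\le\sum_{t=1}^T\eta_t\,\mathbb E\langle r_t,a_t\rangle\le4\sqrt{mdT}.$$
Since $a_{t,i}-y_i=(1-y_i)a_{t,i}-y_i(1-a_{t,i})$, the rest of the regret equals
$$\sum_{i=1}^d\big[(1-y_i)\,\mathrm{Under}_i+y_i\,\mathrm{Over}_i\big]\le d+\sum_{t=1}^T\eta_t\Big(18\sum_{i=1}^d\mathbb E\,h_i(\lambda_t)+\tfrac32m\Big).$$

To bound $\sum_ih_i$, define $g_i$ and $K_i$ in the fixed matroid $\mathcal M$. A set that does not span $i$ in a quotient does not span it in $\mathcal M$. So (11) holds for each quotient with this $g_i$, and hence also after averaging. Then (12) follows as before.

Applying (13) and Lemma 4.2 in $\mathcal M$ gives $\sum_iK_i\le2\sqrt{md}$, so $\sum_ih_i\le8\sqrt{2md}$. The additive $d$ is absorbed as in Appendix C.3. ∎

## D Regret Bound for Stochastic Bandits

### D.1 Proof of Lemma 4.6

For $x>0$ we have $f=2F\log^{3/2}(1/F)$. We use three elementary inequalities:
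$$\log\frac1F\le\log m+\log_+\frac1{mF},\qquad(u+v)^{3/2}\le\sqrt2\,(u^{3/2}+v^{3/2}),\qquad\log_+^{3/2}y\le(3/e)^{3/2}\sqrt y .$$
Together they imply, on the whole real line,
$$f\le4\big(\Lambda F+\sqrt{F/m}\big).$$

Let $U(s)=\sum_{j\in A^*}\mathbb EF(Y_j+s)$. Then $U(0)=W$, and the sum in the lemma is $U(\epsilon)-U(0)$. Since $f$ is bounded and continuous, we may differentiate under the expectation. Jensen's inequality and Cauchy–Schwarz give
$$U'\le4\big(\Lambda U+\sqrt U\big).$$

Put $\beta=\sqrt W+\epsilon$ and $\kappa=4\Lambda+2/\beta$. From $2\sqrt U\le U/\beta+\beta$ we obtain $U'\le\kappa(U+\beta^2)$. The assumption on $\epsilon$ gives $\kappa\epsilon\le3$. By Grönwall's inequality,
$$U(\epsilon)-U(0)\le(e^{\kappa\epsilon}-1)(W+\beta^2)=O(\kappa\epsilon\beta^2)=O\big(\epsilon(\Lambda\beta^2+\beta)\big).$$
The claim follows because $\Lambda\beta^2\le2\Lambda W+\epsilon/2$. ∎

### D.2 Proof of Theorem 3.2

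**Regret lower bound.** We first check (1) in the stochastic setting. Brualdi's theorem (1969) states that, for any basis $A$, there is a bijection $\tau:A\setminus A^*\to A^*\setminus A$ such that $(A^*\setminus\{\tau(i)\})\cup\{i\}$ is a basis for every $i\in A\setminus A^*$. Thus $\mu_i-\mu_{\tau(i)}\ge\Delta_i$. Summing over $i$ and over rounds gives (1) with $C=0$. Every $i\notin A^*$ can enter $A^*$ by a single exchange, so $\Delta_i\le1$.

**Regret upper bound.** For $t<36\Lambda^2$, use $\delta_j(\epsilon;\lambda)\le\epsilon$ in (4). These rounds contribute $O(m\Lambda)$ to its last term. For all later rounds, Lemma 4.6 applies with $\epsilon=\frac32\eta_t$. Using $\sqrt W\le V$ and $d-m+\log(eT)\le2\Gamma$, we get
$$\mathcal R(T)\le O\Big(\Gamma+m\Lambda+\sum_{i\notin A^*}\mathbb E\sum_{t=1}^T\eta_t\big(\sqrt{w_{t,i}}+\Lambda w_{t,i}\big)\Big). \tag{15}$$

**Self-bounding.** Let $N_i=\mathbb E\sum_{t\le T}w_{t,i}$. Then
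$$\mathbb E\sum_{t=1}^T\eta_t\sqrt{w_{t,i}}\le\sqrt{N_i\log(eT)},\qquad\mathbb E\sum_{t=1}^T\eta_tw_{t,i}\le2\sqrt{N_i}.$$
The first bound is Cauchy–Schwarz. For the second, put $n_t=\sum_{s\le t}w_{s,i}\le t$. Then $\eta_tw_{t,i}\le2(\sqrt{n_t}-\sqrt{n_{t-1}})$, and we sum and apply Jensen's inequality.

By Cauchy–Schwarz over $i$ and then (1), the last sum in (15) is at most
$$\big(\sqrt{\log(eT)}+2\Lambda\big)\sum_{i\notin A^*}\sqrt{N_i}\le3\sqrt{\Gamma\sum_{i\notin A^*}\Delta_iN_i}\le3\sqrt{\Gamma(\mathcal R(T)+C)}.$$
There is nothing to prove if $\mathcal R(T)\le0$. Otherwise, (15) gives
$$\mathcal R(T)\le O\big(\Gamma+m\Lambda+\sqrt{C\Gamma}\big)+O\big(\sqrt{\Gamma\,\mathcal R(T)}\big).$$
The last term is at most $\mathcal R(T)/2+O(\Gamma)$. Rearranging proves the theorem. ∎
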